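# Entropic Value Functions Are Complete for State Abstraction in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstractions that preserve values are usually regarded as strictly weaker than abstractions that preserve dynamics. We show that this gap closes when the expectation in the Bellman equation is replaced by an entropic mean, as in risk-sensitive and robust control. In every system with finitely supported transitions and a fixed bounded reward, two states are bisimilar if and only if their values agree as functions of the risk parameter and the discount. On a countable system, one value function suffices for almost every choice of the two parameters. Consequently, expectation, minimum, and maximum are the only compositional barycenters whose values allow an abstraction coarser than bisimulation. Under bounded branching, finitely many values control the bisimulation metric uniformly in the number of states, and we prove that the branching bound cannot be dropped. We also determine exactly the abstraction induced by risk-neutral maximum-entropy values. The main tool is a closure theorem: on a finite system, the linear span of the value functions is invariant under the nonlinear Bellman operator.

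## 1 Introduction

*State abstraction* in reinforcement learning (RL) merges states that an agent need not distinguish. One classical criterion is *bisimulation*, or model-irrelevance, which preserves rewards and one-step dynamics (Larsen & Skou, 1991; Givan et al., 2003). Another is *value equivalence*, which preserves only values (Li et al., 2006; Grimm et al., 2020; 2021). The appeal of the second is that it can discard much more.

Zhang, Luo, and Baltieri (2026) place both criteria in a compositional framework, where a value function is built from a freely chosen *barycenter* that summarizes a distribution of values. They prove that behavioral structures transfer along homomorphisms. They also note that value equivalence need not respect one-step dynamics, because different futures can cancel under aggregation, and they propose studying weaker structure-preserving maps. This raises a basic question: *for which barycenters is preserving values actually weaker than preserving dynamics?*

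Known ways to recover dynamics from values enlarge the state space or the set of rewards. Ferns and Precup (2014) express the bisimulation metric as an optimal value on *pairs* of states. Chen and Jiang (2019) derive bisimulation from the *assumption* that the piecewise constant functions are Bellman complete. Richens et al. (2025) and Letcher et al. (2026) identify transitions on a known state space from rich families of goals. Letcher et al. also show that one reward is not enough for expected values, even with all policies and all discounts. Kastner et al. (2023) show that risk-sensitive planning needs more than value equivalence, and preserve return distributions instead. Return distributions are still too coarse for bisimulation (Example 3.3).

The closest results in spirit concern graph neural networks, where one-dimensional analytic features simulate color refinement (Amir et al., 2023; Bravo et al., 2024). Those proofs proceed by induction over finitely many layers, choosing parameters for one layer after another. A Bellman equation uses the same parameters at every step of an infinite recursion, so there is no first layer to start from.

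We answer the question with three contributions.

- **Completeness and classification.** The entropic value of a state, as a function of the risk parameter and the discount, determines the state up to bisimilarity. The reward is fixed and may be binary, and the state space is arbitrary. This settles the question for all compositional barycenters.
- **Fixed discounts and approximate values.** Any transcendental discount works for all finite systems with rational rewards, and no algebraic discount does. Approximate value equivalence implies approximate bisimulation under bounded branching, but not in general.
- **Consequences for control.** A generic risk-sensitive optimal value function is itself a homomorphism of the optimal closed loop. Generic maximum-entropy values induce exactly model-irrelevance in every finite environment that is deterministic or has a reset action.

Section 2 fixes the systems, Section 3 states the main theorems, and Section 4 applies them to RL. Full proofs are in the appendix.

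## 2 Behavioral Systems

We use the two system types of Zhang et al. (2026).

### 2.1 State transition system

Write $\mathbb PX$ for the finitely supported distributions on a set $X$, and $f_*\mu$ for the pushforward of $\mu$ along $f$. Write $B(X)$ for the bounded real functions on $X$ with the supremum norm.

**Definition 2.1 (System).** A *system* is a map $\langle t,o\rangle:X\to\mathbb PX\times O$. An *environment* is a map $\langle t,o\rangle:X\to(\mathbb PX)^A\times O$, where the action set $A$ is finite. If $O$ is a bounded subset of $\mathbb R$, we write $r$ for $o$ and speak of a *reward system* or *reward environment*.

The set $X$ may be infinite. A system has *branching at most $b$* if every $t(x)$ has at most $b$ atoms.

### 2.2 Homomorphism and bisimulation

A *homomorphism* of systems is a map $\phi$ with $o(\phi(x))=o(x)$ and $t(\phi(x))=\phi_*t(x)$. The *kernel* $\ker f$ of a map relates the points with equal images.

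**Definition 2.2 (Bisimilarity).** An equivalence relation with quotient map $q$ is a *bisimulation* if related states $x,x'$ satisfy $o(x)=o(x')$ and $q_*t(x)=q_*t(x')$. For environments, the second condition is imposed for each action. *Bisimilarity* $\sim$ is the largest bisimulation.

Bisimulations are the kernels of homomorphisms, so $X/{\sim}$ is the coarsest model-irrelevance abstraction. States of different systems are compared in the disjoint union.

## 3 Value Semantics

We first specify the barycenters, then state the closure theorem and its consequences.

### 3.1 Barycenter

**Definition 3.1 (Compositional barycenter).** A map $\odot:\mathbb P\mathbb R\to\mathbb R$ is a *compositional barycenter* if

- (B1) $\odot\delta_a=a$;
- (B2) $\odot\big(\sum_ip_i\nu_i\big)=\odot\big(\sum_ip_i\delta_{\odot\nu_i}\big)$;
- (B3) $\odot$ is monotone for first-order stochastic dominance;
- (B4) shifting $\nu$ by a constant shifts $\odot\nu$ by that constant.

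The first two conditions say that uncertainty can be aggregated in stages. The last two express compatibility with the order and with adding rewards; see Rosas et al. (2026) for related conditions. By (B3) and (B4), for bounded $h:O\to\mathbb R$ and $\gamma\in(0,1)$, the right side of

$$v(x)=h(o(x))+\gamma\,\odot\big(v_*t(x)\big)\tag{1}$$

is a contraction on $B(X)$. Its fixed point is the *value function*. Induction on the iterates shows that bisimilar states have equal values.

The next lemma is a version of a classical characterization (Nagumo, 1930; de Finetti, 1931; Kupper & Schachermayer, 2009).

**Lemma 3.2.** *The compositional barycenters are $\odot_0=\mathbb E$, $\odot_{-\infty}=\min$, $\odot_{+\infty}=\max$, and the entropic means*
$$\odot_\beta\nu=\beta^{-1}\log\mathbb E_{\xi\sim\nu}\,e^{\beta\xi},\qquad\beta\in\mathbb R\setminus\{0\}.$$

For a reward system, let $v_{\beta,\gamma}$ solve (1) with $\odot_\beta$ and $h=\mathrm{id}$. For finite $\beta\ne0$ this is the risk-sensitive recursion of Hansen and Sargent (1995):
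$$v_{\beta,\gamma}(x)=r(x)+\frac\gamma\beta\log\sum_{x'}t(x'\mid x)\,e^{\beta v_{\beta,\gamma}(x')}.$$
For $\beta<0$ it is also the value against an adversary who perturbs transitions at a relative-entropy cost.

**Example 3.3 (Early and late resolution).** Take absorbing states $e_0,e_1$ with rewards $0,1$, and give all other states reward $0$. From both $x_{\rm early}$ and $x_{\rm late}$, a fair coin decides which absorbing state is reached after two steps. The coin is tossed on the first step from $x_{\rm early}$ and on the second from $x_{\rm late}$. The two states have the same law of reward sequences but are not bisimilar. With $\nu=\frac12\delta_0+\frac12\delta_{1/(1-\gamma)}$,
$$v_{\beta,\gamma}(x_{\rm early})=\gamma^2\odot_{\gamma\beta}\nu,\qquad v_{\beta,\gamma}(x_{\rm late})=\gamma^2\odot_\beta\nu.$$
These differ unless $\beta\in\{0,\pm\infty\}$.

This is the timing effect of Kreps and Porteus (1978). We will show that entropic values detect *every* failure of bisimilarity.

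### 3.2 Closure of value functions

We work with a slightly more general operator, which also covers maximum-entropy RL.

**Definition 3.4 (Two-stage operator).** A map $\rho:X\to\mathbb P\mathbb PX$ defines an operator on $B(X)$ by
$$\Lambda f(x)=\sum_\mu\rho(\mu\mid x)K_\mu(f),\qquad K_\mu(f)=\log\sum_{x'}\mu(x')e^{f(x')}.$$
For $f\in B(X)$ and $|\gamma|<1$, let $y_{f,\gamma}$ be the unique bounded solution of $y=f+\gamma\Lambda y$.

If $\rho(x)=\delta_{t(x)}$, then $y_{\beta r,\gamma}=\beta v_{\beta,\gamma}$. For a linear subspace $W\subseteq B(X)$, let $\overline W$ be the smallest linear subspace that contains $W$ and is mapped into itself by $\Lambda$.

**Theorem 3.5 (Closure).** *For every finitely supported signed measure $\sigma$ on $X$,*
$$\sigma(y_{f,\gamma})=0\ \text{ for all }f\in W,\ \gamma\in(0,1)\quad\Longleftrightarrow\quad\sigma(g)=0\ \text{ for all }g\in\overline W.$$
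*In particular, if $X$ is finite, the functions $y_{f,\gamma}$ span $\overline W$.*

For linear $\Lambda$, this is the familiar fact that discounted values span a Krylov space. For nonlinear $\Lambda$, the Bellman equation only controls $\Lambda$ at individual value functions. The theorem controls it on all their linear combinations. Thus, on a finite system, a feature space that represents this family of values contains a Bellman-complete subspace that also represents it.

### 3.3 Completeness

**Theorem 3.6 (Completeness).** *For states $x,x'$ of any reward system, the following are equivalent:*

1. *$x\sim x'$;*
2. *$v_{\beta,\gamma}(x)=v_{\beta,\gamma}(x')$ for all $(\beta,\gamma)\in\mathbb R\times(0,1)$;*
3. *the same equality holds on a set of parameters of positive Lebesgue measure.*

*If $X$ is countable, then $\ker v_{\beta,\gamma}={\sim}$ for almost every $(\beta,\gamma)$.*

So the value of one initial state, known on an arbitrarily small open set of parameters, determines the entire minimal model reachable from that state. The same argument answers the question of the introduction.

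**Theorem 3.7 (Classification).** *Fix a compositional barycenter $\odot_\beta$. Call two states of a system value equivalent if their values (1) agree for all bounded $h$ and all $\gamma\in(0,1)$.*

1. *If $\beta=0$, value equivalence means that the observation at time $n$ has the same law from both states, for each $n$.*
2. *If $\beta=\pm\infty$, states with the same set of possible observation sequences are value equivalent.*
3. *For every other $\beta$, value equivalence is bisimilarity.*

*Hence value equivalence can be coarser than bisimilarity exactly for $\mathbb E$, $\min$, and $\max$.*

Nonlinearity alone does not give completeness.

**Example 3.8 (Nested CVaR).** Let $\odot$ be conditional value at risk at a fixed level, which violates (B2). Take four zero-reward states that move to $e_0,e_1$ with four different distributions. For each distribution $\nu$ on these four states, add a zero-reward state $x_\nu$ with transition $\nu$. By (B4) and positive homogeneity, only $h=\pm\mathrm{id}$ matter. The corresponding values are $\gamma^2M_\pm(\nu)/(1-\gamma)$ for continuous functions $M_\pm$. No continuous map from a three-dimensional simplex to $\mathbb R^2$ is injective. Hence two non-bisimilar states have equal values for all $h$ and $\gamma$.

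For finite systems, the discount can be fixed in advance, independently of the transition probabilities.

**Theorem 3.9 (Fixed discount).** *Consider a finite reward system, and let $\gamma\in(0,1)$ be transcendental over the field generated by its rewards. Then $\ker v_{\beta,\gamma}={\sim}$ for all but finitely many $\beta\in\mathbb R$. Conversely, for each algebraic $\gamma\in(0,1)$, some finite system with integer rewards has $\ker v_{\beta,\gamma}\neq{\sim}$ for every $\beta$.*

For example, $\gamma=e^{-1/100}$ works for all finite systems with rational rewards.

### 3.4 Relation to bisimulation metrics

Take rewards in $[0,1]$ and fix $c\in(0,1)$. The *bisimulation metric* is the bounded solution of
$$d(x,x')=|r(x)-r(x')|+c\,\mathcal W_d\big(t(x),t(x')\big),$$
where $\mathcal W_d$ is the optimal transport cost. It is a pseudometric that vanishes on bisimilar pairs (Ferns et al., 2004). Put $\Omega=(\mathbb R\setminus\{0\})\times(0,1)$.

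**Theorem 3.10 (Uniform stability).**

1. *Let $\Theta\subseteq\Omega$ be nonempty and open. For all $b\in\mathbb N$ and $\varepsilon>0$, there are a finite $\Theta_0\subseteq\Theta$ and $\delta>0$ such that, in every system with branching at most $b$,*
$$\max_{\theta\in\Theta_0}|v_\theta(x)-v_\theta(x')|\le\delta\quad\Longrightarrow\quad d(x,x')<\varepsilon.$$
2. *There are finite systems with states $x_n^\pm$ such that $\inf_nd(x_n^+,x_n^-)>0$, while $v_\theta(x_n^+)-v_\theta(x_n^-)\to0$ uniformly on compact subsets of $\Omega$.*

In the first part, neither the number of values nor their required precision depends on the size of the system. The second part shows that the branching bound cannot be removed.

## 4 State Abstraction in Reinforcement Learning

We apply the theory to encoders, policy evaluation, optimal control, and maximum-entropy control.

### 4.1 Value-preserving encoders

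Suppose $\ker v_{\beta,\gamma}={\sim}$, as provided by Theorem 3.6 or 3.9. Then $v_{\beta,\gamma}$ factors through an encoder $\phi$ if and only if the quotient $X\to X/{\sim}$ does. Any structure $X^n\to V$ that factors through every homomorphism factors through this quotient, and hence through $\phi$. Preserving one scalar therefore preserves every such predicate, value, relation, and metric.

### 4.2 Model-irrelevance abstraction

A state-independent policy $\pi\in\mathbb PA$ turns an environment into the system $t^\pi(x)=\sum_a\pi(a)t(x,a)$. Write $v^\pi_{\beta,\gamma}$ for its value.

**Proposition 4.1.** *In a countable reward environment, for almost every $\pi$ and then almost every $(\beta,\gamma)$, the kernel of $v^\pi_{\beta,\gamma}$ is the bisimilarity of the environment.*

### 4.3 Optimal value function

The risk-sensitive optimality equations are
$$Q^\star(x,a)=r(x)+\gamma\odot_\beta\big(V^\star_*t(x,a)\big),\qquad V^\star(x)=\max_aQ^\star(x,a).$$

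**Proposition 4.2.** *Consider a finite reward environment, with $\gamma$ transcendental over the field generated by its rewards. For all but finitely many $\beta$,*
$$Q^\star(x,a)=Q^\star(x',a')\iff r(x)=r(x')\ \text{ and }\ V^\star_*t(x,a)=V^\star_*t(x',a').$$
*Consequently, under every greedy policy, $V^\star$ is a homomorphism from the closed loop onto a system on $V^\star(X)$.*

The optimal value is thus a one-dimensional self-predictive representation. It determines the current reward and the law of its own next value.

### 4.4 Maximum-entropy value function

Consider a finite environment with finite $O$, and write $P_ag(x)=\mathbb E_{t(x,a)}g$. For $h:O\times A\to\mathbb R$, the *soft value* (Ziebart, 2010; Haarnoja et al., 2017) solves
$$V_{h,\gamma}(x)=\log\frac1{|A|}\sum_a\exp\big(h(o(x),a)+\gamma P_aV_{h,\gamma}(x)\big).$$
The temperature is absorbed into $h$. Transitions are treated risk-neutrally here.

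**Proposition 4.3.** *The span $\mathcal U$ of all soft values is the smallest linear space such that*

- *(S1) $P_a\mathcal U\subseteq\mathcal U$ for each action $a$;*
- *(S2) for each $g\in\mathcal U$, every function of the tuple $\big(o,(P_ag-P_{a'}g)_{a,a'}\big)$ belongs to $\mathcal U$.*

*Suppose that the environment is deterministic, or has an action whose next-state law does not depend on the state. Then $\ker V_{h,\gamma}={\sim}$ for almost every $(h,\gamma)$.*

Soft values therefore see differences between actions through arbitrary nonlinear tests, and otherwise see the dynamics through expectations. One reset or quit action is enough to expose all of the dynamics.

## 5 Conclusion

**Summary.** Among compositional barycenters, only expectation, minimum, and maximum let value equivalence be coarser than bisimilarity. For the others, a unary Bellman equation specifies the same relation as the binary bisimulation lifting, without any coupling.

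**Scope, limitations, and future work.** The modulus in Theorem 3.10 comes from compactness and is not explicit, so we make no claim of numerical efficiency. The classification covers (B1)–(B4) and additive rewards, not all risk measures or recursive utilities. We also leave open whether a fixed rational discount such as $0.99$ suffices on all finite systems when every reward $h$ is available.

## A Preliminaries

### A.1 Classical results

We use the following theorems.

- **Hadamard factorization.** If $\ell$ is entire of order at most one and $\ell(0)=1$, then
$$\frac{\ell'(z)}{\ell(z)}=\ell'(0)+\sum_\zeta\operatorname{ord}_\zeta(\ell)\Big(\frac1{z-\zeta}+\frac1\zeta\Big).$$
The sum runs over the zeros of $\ell$ and converges absolutely away from them.
- **Ax (1971).** If $n\ge1$ and $u_1,\dots,u_n\in\beta\,\mathbb C[[\beta]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(u_1,\dots,u_n,e^{u_1},\dots,e^{u_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.
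- **Wilkie (1996).** Every subset of $\mathbb R$ definable with parameters in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals.

The last two are needed only for Theorem 3.9 and Proposition 4.2. We also use that a nonzero real-analytic function on a connected open subset of $\mathbb R^n$ has a null zero set.

### A.2 Analyticity

For $\mu\in\mathbb PX$, define the *tilted distribution* $\mu^f(x')=\mu(x')e^{f(x')-K_\mu(f)}$. Then

$$\Lambda(f+u)(x)=\Lambda f(x)+\sum_\mu\rho(\mu\mid x)\log\Big(1+\sum_{x'}\mu^f(x')\big(e^{u(x')}-1\big)\Big).\tag{2}$$

**Lemma A.1.** *The map $(f,\gamma)\mapsto y_{f,\gamma}$ is real-analytic on $B(X)\times(-1,1)$.*

*Proof.* The right side of (2) expands in a power series in $u$ that converges in $B(X)$ for $\|u\|<\log2$. So $\Lambda$ is analytic. Its derivative is a Markov operator, so $I-\gamma D\Lambda$ is invertible. Apply the analytic implicit function theorem in Banach spaces to $y-f-\gamma\Lambda y=0$. ∎

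### A.3 Barycenters

*Proof of Lemma 3.2.* The listed maps satisfy the axioms. Conversely, write $a\oplus_pb=\odot((1-p)\delta_a+p\delta_b)$. This is continuous in $(a,b)$ by (B3) and (B4). By (B2), a component of a mixture may be replaced by any law with the same barycenter.

Suppose $0\oplus_pb=0$ for some $b>0$ and $p\in(0,1)$. Repeatedly replacing $\delta_0$ by this mixture gives $0\oplus_qb=0$ for $q=1-(1-p)^n$, and hence for all $q<1$. Next replace $\delta_b$ by $(1-q)\delta_b+q\delta_{2b}$. Monotonicity gives $0\oplus_{q^2}2b=0$. By iteration, $0\oplus_q2^nb=0$ for all $q<1$ and all $n$. Every finitely supported law with minimum $0$ is dominated by one of these laws, so $\odot=\min$. Symmetrically, $0\oplus_pb=b$ forces $\odot=\max$.

Otherwise $a<a\oplus_pb<b$ whenever $a<b$ and $0<p<1$. The function $m(p)=a\oplus_pb$ satisfies
$$m(p+(1-p)s)=m(p)\oplus_sb,\qquad m(sp)=a\oplus_sm(p).$$
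Hence $m$ is strictly increasing. Taking $s=\frac12$ and passing to limits gives $m(1-)=b$ and $m(0+)=a$. This holds for every interval, so the two identities give right and left continuity at every $p$.

Put $u=m^{-1}$. Replacing each $\delta_\xi$ by $(1-u(\xi))\delta_a+u(\xi)\delta_b$ shows that $\odot\nu=u^{-1}(\mathbb E_\nu u)$ on $[a,b]$. Such a generator is unique up to an affine map, so the generators patch to a continuous strictly increasing $u$ on $\mathbb R$. By (B4), every translate of $u$ is an affine function of $u$. The solutions of this functional equation are the affine images of $\xi$ and $e^{\beta\xi}$ (Aczél, 1966). ∎

## B Closure

The idea is to expand a value function in $\gamma$. Each coefficient is a polynomial in the logarithms $\Lambda f(x)$, with coefficients that are rational in exponentials. An algebraic independence lemma lets us vary the logarithms while holding the exponentials fixed. Doing so turns out to be the same as adding a new reward.

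### B.1 Algebraic independence

Let $U\subseteq B(X)$ be a finite-dimensional subspace. An *exponential sum* on $U$ is a finite real combination of exponentials of linear forms. Let $\mathbb K$ be the field of ratios of exponential sums, viewed inside the fraction field of the real-analytic functions on $U$. It is closed under directional derivatives. It contains the functions $f\mapsto\mu^f(x')$ and all directional derivatives of the $K_\mu$.

**Lemma B.1.** *If a real combination $F=\sum_jc_jK_{\mu_j}$, restricted to $U$, belongs to $\mathbb K$, then it vanishes on $U$.*

*Proof.* Write $F=N/D$ with exponential sums $N,D$, and fix $f\in U$ with $D(f)\ne0$. The functions $\ell_j(z)=\sum_{x'}\mu_j(x')e^{zf(x')}$ are entire of order at most one, with $\ell_j(0)=1$. The identity
$$\frac{d}{dz}\frac{N(zf)}{D(zf)}=\sum_jc_j\frac{\ell_j'(z)}{\ell_j(z)}$$
holds for real $z$ near $1$, and hence as an identity of meromorphic functions on $\mathbb C$.

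A derivative has no residues, so $\sum_jc_j\operatorname{ord}_\zeta(\ell_j)=0$ for every $\zeta$. By Hadamard factorization, the right side is a constant $a$. Since $F(0)=0$, we get $F(zf)=az$, that is, $N(zf)=az\,D(zf)$. The functions $z^ke^{\theta z}$ are linearly independent, so $a=0$ and $F(f)=0$. Such points $f$ are dense in $U$. ∎

The next lemma is an instance of the theorem of Ostrowski (1946) and Kolchin (1968). We include the standard argument.

**Lemma B.2.** *Let $\lambda_1,\dots,\lambda_k$ be real combinations of functions $K_\mu$ that are linearly independent on $U$. Then they are algebraically independent over $\mathbb K$.*

*Proof.* Suppose $G(\lambda_1,\dots,\lambda_k)=0$ for a nonzero $G\in\mathbb K[T_1,\dots,T_k]$. Choose $G$ with the smallest leading monomial in graded lexicographic order, and with leading coefficient $1$.

For a directional derivative $\partial$, define
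$$\mathcal D=\partial+\sum_i(\partial\lambda_i)\frac{\partial}{\partial T_i}$$
on $\mathbb K[T]$, where the first term acts on coefficients. Then $\mathcal DG$ vanishes at $\lambda$ and contains only smaller monomials. Hence $\mathcal DG=0$.

Some iterated $T$-derivative $H$ of $G$ has degree exactly one, say $H=\sum_ic_iT_i+a$. Since $\mathcal D$ commutes with each $\partial/\partial T_i$, we have $\mathcal DH=0$. This says that $\partial c_i=0$ and $\partial(\sum_ic_i\lambda_i+a)=0$, for every direction $\partial$. So the $c_i$ are real constants, not all zero, and $\sum_ic_i\lambda_i\in\mathbb K$. Lemma B.1 now contradicts linear independence. ∎

### B.2 Expansion in the discount

**Lemma B.3.** *There are real polynomials $Q_{n,x}$, each in finitely many variables and depending only on $\rho$, $n$, and $x$, with the following property. For all $f,g\in B(X)$ and all sufficiently small $|\gamma|$,*
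$$y_{f+\gamma g,\gamma}(x)=f(x)+\sum_{n\ge0}\gamma^{n+1}Q_{n,x}\Big(\big(\mu^f(x')\big)_{\mu,x'},\big(L(x')\big)_{x'}\Big),\qquad L=\Lambda f+g.$$

*Proof.* Write $y=y_{f+\gamma g,\gamma}=f+\gamma z$, where $z=g+\Lambda y$ is analytic in $\gamma$. By (2),
$$z(x)=L(x)+\sum_\mu\rho(\mu\mid x)\log\Big(1+\sum_{x'}\mu^f(x')\big(e^{\gamma z(x')}-1\big)\Big).$$
Expand $z=\sum_nz_n\gamma^n$. Then $z_0=L$. For $n\ge1$, the coefficient $z_n(x)$ is a fixed polynomial in finitely many $\mu^f(x')$ and $z_j(x')$ with $j<n$. Induction on $n$ completes the proof. ∎

### B.3 Proof of Theorem 3.5

Suppose $\sigma$ vanishes on $\overline W$. The iterates of $y\mapsto f+\gamma\Lambda y$ from $0$ lie in $\overline W$ and converge to $y_{f,\gamma}$. Hence $\sigma(y_{f,\gamma})=0$.

For the converse, call a subspace $U$ *null* if $\sigma(y_{f,\gamma})=0$ for all $f\in U$ and $\gamma\in(-1,1)$. By hypothesis and Lemma A.1, $W$ is null. Setting $\gamma=0$ shows that $\sigma$ vanishes on every null subspace. The space $\overline W$ is the increasing union of $W_0=W$ and $W_{j+1}=W_j+\operatorname{span}\Lambda(W_j)$. It therefore suffices to prove:

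> If $U$ is null, then so is $U+\operatorname{span}\Lambda(U)$.

Each element of the larger space involves only finitely many elements of $U$, so we may assume that $U$ is finite-dimensional. Define $\lambda_x(f)=\Lambda f(x)$ on $U$.

Fix $n$. Let $J$ be the finite set of states $x'$ for which the variable $L(x')$ occurs in $\sum_x\sigma(x)Q_{n,x}$. Choose $x_1,\dots,x_k\in J$ such that the $\lambda_{x_i}$ form a basis of $\operatorname{span}\{\lambda_{x'}:x'\in J\}$, and write $\lambda_{x'}=\sum_ia_{x'i}\lambda_{x_i}$. By linearity,
$$L(x')=\sum_ia_{x'i}L(x_i)\qquad\text{for all }L\in\operatorname{span}\Lambda(U),\ x'\in J.$$

Substitute these relations into $\sum_x\sigma(x)Q_{n,x}$. The result is a polynomial $G\in\mathbb K[T_1,\dots,T_k]$. Its coefficients are polynomials in tilted probabilities, so they are defined on all of $U$. For $f\in U$ and $g\in\operatorname{span}\Lambda(U)$, Lemma B.3 says that the coefficient of $\gamma^{n+1}$ in $\sigma(y_{f+\gamma g,\gamma})$ is
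$$G\big(f;\ \lambda_{x_1}(f)+g(x_1),\dots,\lambda_{x_k}(f)+g(x_k)\big).$$
For $g=0$ this vanishes identically in $f$, because $U$ is null. By Lemma B.2, $G$ is the zero polynomial. So the coefficient vanishes for every such $g$.

This holds for all $n$, and $\sigma(f)=0$. By analyticity, $\sigma(y_{f+\gamma g,\gamma})=0$ for all $\gamma\in(-1,1)$, all $f\in U$, and all $g\in\operatorname{span}\Lambda(U)$. For fixed $\gamma\ne0$, replace $g$ by $g/\gamma$ to get $\sigma(y_{f+g,\gamma})=0$. The case $\gamma=0$ follows by continuity. This proves the claim.

For finite $X$, two subspaces with the same annihilator are equal. ∎

## C Proofs

### C.1 Completeness and classification

Throughout this subsection, $\rho(x)=\delta_{t(x)}$.

**Lemma C.1.** *Suppose the functions in $W$ separate any two states with different observations. If $y_{f,\gamma}(x)=y_{f,\gamma}(x')$ for all $f\in W$ and $\gamma\in(0,1)$, then $x\sim x'$.*

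*Proof.* Write $s\approx s'$ if all functions in $\overline W$ agree at $s$ and $s'$. Theorem 3.5 with $\sigma=\delta_x-\delta_{x'}$ gives $x\approx x'$. We show that $\approx$ is a bisimulation.

Let $s\approx s'$. Then $o(s)=o(s')$. Only finitely many classes meet the supports of $t(s)$ and $t(s')$. A real vector space is not a finite union of proper subspaces, so some $g\in\overline W$ takes distinct values on these classes. For every real $z$ we have $\Lambda(zg)\in\overline W$, and thus
$$\mathbb E_{t(s)}e^{zg}=\mathbb E_{t(s')}e^{zg}.$$
Distinct exponentials are linearly independent, so $t(s)$ and $t(s')$ give each class the same mass. ∎

*Proof of Theorem 3.6.* The implications $1\Rightarrow2\Rightarrow3$ are clear. Under 3, the analytic function $y_{\beta r,\gamma}(x)-y_{\beta r,\gamma}(x')$ vanishes on a set of positive measure, and hence everywhere. Apply Lemma C.1 with $W=\mathbb Rr$. For countable $X$, discard one null set for each non-bisimilar pair. ∎

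*Proof of Theorem 3.7.* For $\beta=0$, the value is $\sum_n\gamma^n\,\mathbb E\,h(o(X_n))$, and comparing coefficients gives part 1. For $\beta=\pm\infty$, it is the supremum or infimum of the discounted return over all possible observation sequences, which gives part 2. In both cases the states of Example 3.3 are value equivalent but not bisimilar. For other $\beta$, we have $\beta v=y_{\beta h\circ o,\gamma}$. Apply Lemma C.1 with $W$ the space of bounded functions of $o$. ∎

### C.2 Fixed discount

We combine Ax's theorem with a dimension count of the kind used by Bays et al. (2010) for transcendental powers.

**Lemma C.2.** *Let $\tau$ be transcendental, and let $Y$ be a finite-dimensional $\mathbb Q$-subspace of a complex vector space. Then*
$$\dim_{\mathbb Q}(Y+\tau Y)-\dim_{\mathbb Q}Y\ge\dim_{\mathbb C}\mathbb CY.$$

*Proof.* Extend a basis $u_1,\dots,u_j$ of $\{u\in Y:\tau u\in Y\}$ to a basis $u_1,\dots,u_k$ of $Y$. The left side equals $k-j$. For $i\le j$, write $\tau u_i=\sum_la_{il}u_l$ with rational $a_{il}$. The matrix $\tau I-(a_{il})_{i,l\le j}$ is invertible because $\tau$ is transcendental. Hence $u_1,\dots,u_j$ lie in the complex span of $u_{j+1},\dots,u_k$. ∎

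*Proof of Theorem 3.9.* Regard $y_x=\beta v_{\beta,\gamma}(x)$ as an analytic function of $\beta$. Then

$$y_x=\beta r(x)+\gamma z_x,\qquad e^{z_x}=\sum_{x'}t(x'\mid x)e^{y_{x'}},\tag{3}$$

where all $y_x$ and $z_x$ are analytic and vanish at $\beta=0$.

*Step 1: the distinct functions among the $e^{y_x}$ are linearly independent.* Let $Y$ be the $\mathbb Q$-span of the $y_x$, and let $E$ be the $\mathbb Q$-span of all $y_x$ and $z_x$. Let $k$ and $n$ be their dimensions. We may assume $k\ge1$.

Use a bar for images modulo $\mathbb C\beta$, and put $m=\dim_{\mathbb C}\mathbb C\bar Y$. By (3), $\bar E=\bar Y+\gamma^{-1}\bar Y$. Since $E/Y$ surjects onto $\bar E/\bar Y$, Lemma C.2 gives $n-k\ge m$.

Apply Ax's theorem to a basis of $E$. The basis lies in a complex vector space of dimension at most $m+1$. By (3), its exponentials are algebraic over $\mathbb F=\mathbb C(e^{y_x}:x\in X)$. Therefore
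$$n+1\le m+1+\operatorname{trdeg}_{\mathbb C}\mathbb F,$$
and so $\operatorname{trdeg}_{\mathbb C}\mathbb F\ge k$.

Choose a $\mathbb Z$-basis $b_1,\dots,b_k$ of the group generated by the $y_x$. The $k$ functions $e^{b_i}$ generate $\mathbb F$, so they are algebraically independent. Distinct $e^{y_x}$ are distinct Laurent monomials in them, and hence are linearly independent.

*Step 2: the function $y_x$ determines $r(x)$.* Let $p$ be the smallest positive transition probability. For $\beta>0$, the operators (1) for $\odot_\beta$ and $\max$ differ by at most $\log(1/p)/\beta$. Hence $y_x/\beta\to v_{+\infty,\gamma}(x)$ as $\beta\to+\infty$.

Select a maximizing successor at each state. Then $v_{+\infty,\gamma}(x)$ is the return along an eventually periodic path. It therefore equals $R_x(\gamma)$ for a rational function $R_x$ over the reward field, with $R_x(0)=r(x)$. By transcendence, $R_x(\gamma)=R_{x'}(\gamma)$ implies $R_x=R_{x'}$, and so $r(x)=r(x')$.

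*Step 3: conclusion.* If $y_x=y_{x'}$ as functions, then Step 2 and (3) give $r(x)=r(x')$ and $z_x=z_{x'}$. By Step 1, $t(x)$ and $t(x')$ give the same mass to each fiber of $s\mapsto y_s$. So equality of these functions is a bisimulation.

For a non-bisimilar pair, $y_x-y_{x'}$ is therefore a nonzero analytic function. Its real zero set contains no interval and is definable through (3), so it is finite by Wilkie's theorem. There are only finitely many pairs.

For the converse, let $\sum_{j=0}^nc_j\gamma^j=0$ with integers $c_j$, not all zero. The deterministic path with rewards $c_0,\dots,c_n,0,0,\dots$ has value $0$ for every $\beta$. It is not bisimilar to an absorbing state with reward $0$. ∎

### C.3 Uniform stability

*Proof of Theorem 3.10, part 1.* Let $\mathcal T$ be the space of infinite $b$-ary trees in which each node carries a reward in $[0,1]$ and a probability vector on its children. It is compact in the product topology. It is also a reward system: emit the reward at the root and move to a subtree.

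Any system with branching at most $b$ maps homomorphically to $\mathcal T$. To see this, list $b$ successors for each state, padding with probability zero, and unfold. Each state is bisimilar to its image, so this map preserves values and $d$. It suffices to treat $\mathcal T$.

Each $v_\theta$ is continuous on $\mathcal T$, as a uniform limit of continuous Bellman iterates. Likewise $d$ is continuous on $\mathcal T^2$, because the value of a $b\times b$ transport problem is continuous in its costs and marginals. Hence $C=\{d\ge\varepsilon\}$ is compact.

By Theorem 3.6 applied to $\mathcal T$, each pair in $C$ is separated by some $v_\theta$ with $\theta\in\Theta$. So the open sets
$$\{(x,x'):|v_\theta(x)-v_\theta(x')|>1/j\},\qquad\theta\in\Theta,\ j\ge1,$$
cover $C$. A finite subcover gives $\Theta_0$ and $\delta$. ∎

For the second part, we use the mechanism behind the failure of the Cramér–Wold theorem for directions on an algebraic hypersurface (see Cuesta-Albertos et al., 2007).

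*Proof of Theorem 3.10, part 2.*

*Construction.* Let $\Delta=\{w\in\mathbb R^2_{\ge0}:w_1+w_2\le1\}$. Choose a smooth $\psi$, compactly supported in the interior of $\Delta$, with $\int\psi=1$. For $s$ in a small closed ball $S\subset\mathbb R^3$ about $0$,
$$\nu_s=\big(2+s_1\partial_1^2\psi+s_2\partial_2^2\psi+s_3\partial_1\partial_2\psi\big)\,dw$$
is a probability measure on $\Delta$. Put $\Box=\partial_{s_1}\partial_{s_2}-\partial_{s_3}^2$. Choose a smooth $\chi$, compactly supported in the interior of $S$, with $\int\chi>0$. Scale it down so that
$$\mu^\pm=\big(\operatorname{vol}(S)^{-1}\pm\Box\chi\big)\,ds$$
are probability measures on $S$.

Let $\kappa_n:\Delta\to\Delta$ and $\kappa_n':S\to S$ be Borel maps with finite range that move points by at most $1/n$. The $n$th system has four layers:

- absorbing states $e_0,e_1,e_2$ with rewards $0,\frac12,1$;
- states $w\in\kappa_n(\Delta)$, which move to $e_0,e_1,e_2$ with probabilities $1-w_1-w_2,\ w_1,\ w_2$;
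- states $s\in\kappa_n'(S)$, with transition $(\kappa_n)_*\nu_s$;
- states $x_n^\pm$, with transition $(\kappa_n')_*\mu^\pm$.

The last three layers have reward $0$.

*The values merge.* Put $\xi_i=e^{\beta v(e_i)}-1$. Then $e^{\beta v(w)}=(1+\xi_1w_1+\xi_2w_2)^\gamma$. Integration by parts gives constants $c_0,c_1$, depending on $(\beta,\gamma)$, such that
$$F(s):=\Big(\int(1+\xi_1w_1+\xi_2w_2)^\gamma\,d\nu_s\Big)^\gamma=\big(c_0+c_1(s_1\xi_1^2+s_2\xi_2^2+s_3\xi_1\xi_2)\big)^\gamma.$$
Since $\xi_1^2\xi_2^2-(\xi_1\xi_2)^2=0$, we have $\Box F=0$. Hence
$$\int F\,d(\mu^+-\mu^-)=2\int\chi\,\Box F\,ds=0.$$
By uniform continuity, $e^{\beta v(x_n^\pm)}\to(\int F\,d\mu^\pm)^\gamma$, uniformly on compact subsets of $\Omega$. The two limits are equal and positive.

*The distance stays positive.* If a function on one layer is $L$-Lipschitz for $d$, its one-step expectation is $(L/c)$-Lipschitz on the layer above. The indicators of $e_1$ and $e_2$ are $2$-Lipschitz. So $w_1,w_2$ are $(2/c)$-Lipschitz, and $w_1w_2$ is $(4/c)$-Lipschitz. The function $\tau_n(s)=\mathbb E_{t(s)}[w_1w_2]$ takes values in $[0,\frac14]$, so $\tau_n^2$ is $(2/c^2)$-Lipschitz.

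As $n\to\infty$, $\tau_n$ uniformly approaches $\tau(s)=\int w_1w_2\,d\nu_s=\text{const}+s_3$. Since $\Box(\tau^2)=-2$,
$$\liminf_nd(x_n^+,x_n^-)\ge\frac{c^3}2\Big|\int\tau^2\,d(\mu^+-\mu^-)\Big|=2c^3\int\chi>0.$$
Discarding finitely many $n$ completes the proof. ∎

### C.4 Control

*Proof of Proposition 4.1.* The transition probabilities generate a countable field. For almost every $\pi$, the numbers $\pi(a)$ are linearly independent over it. Suppose $x,x'$ are bisimilar in the closed loop, and let $C$ be a closed-loop bisimilarity class. Then
$$\sum_a\pi(a)\big(t(C\mid x,a)-t(C\mid x',a)\big)=0,$$
so every difference vanishes. Thus closed-loop bisimilarity is a bisimulation of the environment. The reverse inclusion always holds. Now apply Theorem 3.6. ∎

*Proof of Proposition 4.2.* For each $\pi:X\to A$, form a reward system on $X\times A$. The pair $(x,a)$ has reward $r(x)$ and moves to $(x',\pi(x'))$, where $x'$ is drawn from $t(x,a)$. There are finitely many such systems, so Theorem 3.9 applies to all of them outside one finite set of $\beta$.

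Fix $\beta$ outside this set, and take $\pi$ greedy. The value function of the associated system is $Q^\star$, so $\ker Q^\star$ is a bisimulation. Equal $Q^\star$-values therefore give equal rewards and equal laws of $Q^\star(x',\pi(x'))=V^\star(x')$. The converse follows from the optimality equation.

If $V^\star(x)=V^\star(x')$, the equivalence applies to all greedy actions at $x$ and $x'$. Their rewards and next-value laws coincide, and so do those of any mixtures of greedy actions. This is the homomorphism condition. ∎

*Proof of Proposition 4.3.* Write $Sq(x)=\log\big(|A|^{-1}\sum_ae^{q(x,a)}\big)$ and $Pg(x,a)=P_ag(x)$. Regard $h$ as a function on $X\times A$.

*Step 1: $\mathcal U$ is the smallest linear space closed under all maps $g\mapsto S(h+Pg)$.* Value iteration shows that any such space contains $\mathcal U$. To see that $\mathcal U$ is closed, let $u_x$ be uniform on $\{x\}\times A$. On $(X\times A)\sqcup X$, define
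$$\rho(x,a)=\sum_{x'}t(x'\mid x,a)\,\delta_{u_{x'}},\qquad\rho(x)=\delta_{u_x}.$$
Functions on this set are pairs $(q,g)$, and $\Lambda(q,g)=(PSq,Sq)$.

Take $W=\{(h,0)\}$. The fixed points are $(h+\gamma PV_{h,\gamma},\ \gamma V_{h,\gamma})$. Their span contains the limits $(h,0)$ as $\gamma\to0$, so it consists of all $(h+Pg,g)$ with $g\in\mathcal U$. By Theorem 3.5, this span is closed under $\Lambda$. Hence $S(h+Pg)\in\mathcal U$.

*Step 2: this closure property is equivalent to (S1) and (S2).* The function $S(h+Pg)$ is $P_ag$ plus a function of the tuple in (S2). So (S1) and (S2) imply closure.

Conversely, suppose a subspace has the closure property and contains $g$. Being finite-dimensional, it also contains limits and derivatives of $S(h+Pg)$ in $h$. Setting $h(\cdot,a)=\log|A|$ and sending the other entries to $-\infty$ gives $P_ag$. This proves (S1).

Fix an observation $\omega$ and an action $a$. Put $s_{a'}=e^{h(\omega,a')}$ and $D_{a'}=P_{a'}g-P_ag$. Differentiating in $h(\omega,a)$ shows that the subspace contains
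$$x\longmapsto\frac{\mathbf 1[o(x)=\omega]}{\sum_{a'}s_{a'}e^{D_{a'}(x)}}\qquad\text{for every }s\in(0,\infty)^A.$$
Since $D_a=0$, distinct vectors $D(x)$ give non-proportional linear forms in $s$. Their reciprocals have distinct polar hyperplanes, so they are linearly independent. As $s$ varies, the displayed functions therefore span all functions of $D$ supported on $o^{-1}(\omega)$. Summing over $\omega$ proves (S2).

*Step 3: separation.* In a deterministic environment, (S1) and (S2) put in $\mathcal U$ the indicator of seeing a given observation after a given action sequence. These indicators separate non-bisimilar states.

Suppose instead that an action $a_0$ has a state-independent transition. Then $P_{a_0}g$ is constant, so $\mathcal U$ contains all functions of $(o,(P_ag)_a)$ for each $g\in\mathcal U$. Let $\Pi_0$ be the partition by observations. Let $\Pi_{j+1}$ be the partition by observation and by the laws on $X/\Pi_j$ of the successors under each action.

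The space $\mathcal U$ contains all $\Pi_0$-measurable functions. Assume that it contains all $\Pi_j$-measurable functions. Choose one, $g$, whose expectation distinguishes the finitely many distinct successor laws on $X/\Pi_j$. Then $(o,(P_ag)_a)$ induces $\Pi_{j+1}$, so $\mathcal U$ contains all $\Pi_{j+1}$-measurable functions. These partitions stabilize at bisimilarity.

In both cases, each non-bisimilar pair is separated by some $V_{h,\gamma}$. By Lemma A.1, the difference is analytic in $(h,\gamma)$, so it is nonzero almost everywhere. Bisimilar states always have equal soft values, and there are finitely many pairs. ∎
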